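\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\hil}{\mathcal{H}_k}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}(\mathcal{X})}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\tL}{\tilde{\mathbf{L}}_S}
\newcommand{\tK}{\tilde{\mathbf{K}}_S}

\title{A Short Convergence Proof of the Shift-Invert Arnoldi Method\\
for Dynamical Systems with Random Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Perron-Frobenius operator of a noisy nonlinear system can be unbounded
in a reproducing kernel Hilbert space. Hashimoto, Ishikawa, Ikeda, Matsuo
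and Kawahara estimated it from a time series by a shift-invert Arnoldi
method and proved that the estimates converge. We give a shorter proof of
their theorem. The method forms a finite list of vectors from the data. The
resolvent moves this list one step backward, and the shifted estimator moves
it one step forward. Their product therefore fixes the Krylov subspace, and
convergence follows from a one-line formula for the error. The proof needs
only weak limits and a bounded left inverse in place of the resolvent, and
it does not pass through the convergence of the Arnoldi method. We also show
that the growth condition in the theorem is equivalent to a uniform bound,
and we clarify on which domain the resolvent has to be understood.
\end{abstract}

\section{Introduction}
Transfer operators turn a nonlinear dynamical system into a linear one on an
infinite dimensional space. When this space is a reproducing kernel Hilbert
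space (RKHS), the operators can be estimated from kernel evaluations at
observed states \citep{kawahara16,klus20}. They are, however, often
unbounded \citep{ikeda19}.

For systems with random noise, \citet{hashimoto20} dealt with this
difficulty by a shift-invert Arnoldi method. Their main result consists of
the two propositions in their Section~4.2. The first says that a Krylov
subspace of the resolvent of the Perron-Frobenius operator can be formed
from data alone. The second says that the resulting estimates converge on
the domain of the operator, provided that the subspaces approximate the RKHS
fast enough. Their proof takes norm limits of embedded measures, verifies a
recurrence between binomial sums, and then reduces the claim to the
convergence of the Arnoldi method for the resolvent.

In this paper, we prove both propositions directly. The point is that the
estimator, by its very definition, interpolates the vectors from which it is
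built. Hence there is no need to study how well the resolvent is
approximated. The whole argument is contained in the proofs of
Lemma~\ref{le:back} and Theorem~\ref{th:main}, and it uses no result of
\citet{hashimoto20}.

Section~\ref{sec:background} recalls the operator and the method, and
Section~\ref{sec:main} proves the theorem. Section~\ref{sec:assumptions},
which the proof does not use, examines the assumptions; the propositions
stated there are proved in Appendix~\ref{ap:proofs}. Earlier work is
compared in Section~\ref{sec:related}, and Section~\ref{sec:conclusion}
concludes.

\paragraph{Notations}
Matrices are set in bold. We write $\langle\cdot,\cdot\rangle$ for the inner
product of the RKHS and $\|\cdot\|$ for both its norm and the operator norm.
A row $[y_1,\ldots,y_S]$ of vectors stands for the map
$\mathbf{c}\mapsto\sum_jc_jy_j$ on $\mathbb{C}^S$. An operator $A$ has
domain $\Dom(A)$ and spectrum $\varLambda(A)$. Thus
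$\gamma\notin\varLambda(A)$ means that $\gamma I-A$ is a bijection from
$\Dom(A)$ onto the whole space with a bounded inverse.

\section{Background}\label{sec:background}
The constructions in this section are those of \citet{hashimoto20}.

\subsection{Perron-Frobenius operators with kernel-mean embeddings}
Let $\X$ be a locally compact Hausdorff vector space and
$(\varOmega,\mathcal{F},P)$ a probability space. We study the system
\begin{equation}\label{eq:model}
x_{t+1}=h(x_t)+\xi_t,
\end{equation}
where $h\colon\X\to\X$ is measurable, the $\xi_t$ are i.i.d., and $\xi_t$ is
independent of $x_t$. Let $k$ be a bounded, continuous, positive-definite
kernel on $\X$ with RKHS $\hil$ and feature map $\phi$, so that
$\langle f,\phi(x)\rangle=f(x)$. The kernel is assumed to be
$c_0$-universal, that is, $\hil$ is a dense subspace of $\mathcal{C}_0(\X)$.

Let $\M$ be the space of finite complex regular Borel measures on $\X$. The
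kernel mean embedding is $\Phi(\mu):=\int\phi\,d\mu$. It satisfies
$\langle f,\Phi(\mu)\rangle=\int f\,d\overline{\mu}$ for $f\in\hil$, so it
is injective by $c_0$-universality. The Perron-Frobenius operator of
system~\eqref{eq:model} is defined on $\Phi(\M)$ by
\begin{equation}\label{eq:pf}
K_0\Phi(\mu):=\Phi\big({\beta_t}_*(\mu\otimes P)\big),\qquad
\beta_t(x,\omega):=h(x)+\xi_t(\omega).
\end{equation}
The right-hand side is the same for all $t$, because the $\xi_t$ have the
same law.

Throughout, $K$ is either $K_0$ or any linear extension of $K_0$, and
$\gamma\in\mathbb{C}$ is a fixed shift. We assume the following.
\begin{itemize}
\item[(A1)] There is a bounded operator $L$ on $\hil$ such that
$L(\gamma I-K)v=v$ for all $v\in\Dom(K)$.
\end{itemize}
The original setting is the special case $K=K_0$,
$\gamma\notin\varLambda(K)$ and $L=(\gamma I-K)^{-1}$.
Subsection~\ref{sec:domain} explains why the extra generality matters.

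\subsection{Shift-invert Arnoldi method}
Let $\tilde{x}_0,\tilde{x}_1,\ldots$ be an observed trajectory of
system~\eqref{eq:model}. For $S\in\mathbb{N}$, put $S':=S+1$ and
\[
\mu_{t,N}:=\frac1N\sum_{i=0}^{N-1}\delta_{\tilde{x}_{t+iS'}}
\qquad(t=0,\ldots,S).
\]
For each $S$, the data are assumed to satisfy two conditions.
\begin{itemize}
\item[(A2)] As $N\to\infty$, each $\mu_{t,N}$ converges weakly to some
$\mu_t\in\M$.
\item[(A3)] For $0\le t<S$ and $f\in\hil$,
\[
\lim_{N\to\infty}\frac1N\sum_{i=0}^{N-1}\int_{\varOmega}
f\big(h(\tilde{x}_{t+iS'})+\xi_t(\omega)\big)\,dP(\omega)
=\lim_{N\to\infty}\frac1N\sum_{i=0}^{N-1}f(\tilde{x}_{t+1+iS'}).
\]
\end{itemize}
Condition (A3) is the ergodicity-type assumption of
\citet[Section~4.1]{hashimoto20}, taken at the observed sample as in their
proof. We require it only for $f\in\hil$.

The method forms the vectors
\[
w_j:=\sum_{t=0}^{j}\binom{j}{t}(-1)^t\gamma^{j-t}\Phi(\mu_t)
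\qquad(j=0,\ldots,S)
\]
and the rows $\Psi_0:=[w_1,\ldots,w_S]$ and $\Psi_1:=[w_0,\ldots,w_{S-1}]$.
With the QR decomposition $\Psi_0=Q_S\mathbf{R}_S$, it computes
\begin{equation}\label{eq:method}
\tL:=Q_S^*\Psi_1\mathbf{R}_S^{-1},\qquad \tK:=\gamma\mathbf{I}-\tL^{-1}.
\end{equation}
As in the original statement, the method is taken to be well defined, that
is, $\mathbf{R}_S$ and $\tL$ are invertible. The estimator of $K$ is
$K_S:=Q_S\tK Q_S^*$ for $S\ge1$. We write $\Pi_S:=Q_SQ_S^*$ for the
orthogonal projection onto
$\mathcal{V}_S:=\operatorname{Span}\{w_1,\ldots,w_S\}$. The measures $\mu_t$
depend on $S$, so the spaces $\mathcal{V}_S$ need not be nested.

\section{Convergence of the Shift-Invert Arnoldi Method}\label{sec:main}
We assume (A1)--(A3) in this section. First, we show that $L$ moves the list
$w_0,\ldots,w_S$ backward.

\begin{lemma}\label{le:back}
We have $L\Psi_0=\Psi_1$. Consequently, $\mathcal{V}_S$ is the Krylov
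subspace $\operatorname{Span}\{w_S,Lw_S,\ldots,L^{S-1}w_S\}$.
\end{lemma}
\begin{proof}
Every $f\in\hil$ lies in $\mathcal{C}_0(\X)$, so (A2) gives
$\Phi(\mu_{t,N})\to\Phi(\mu_t)$ weakly in $\hil$. The two averages in (A3)
are $\langle f,K\Phi(\mu_{t,N})\rangle$ and
$\langle f,\Phi(\mu_{t+1,N})\rangle$, so
$K\Phi(\mu_{t,N})\to\Phi(\mu_{t+1})$ weakly. Bounded operators preserve weak
limits. Letting $N\to\infty$ in
$L(\gamma I-K)\Phi(\mu_{t,N})=\Phi(\mu_{t,N})$, we obtain
\begin{equation}\label{eq:step}
L\big(\gamma\Phi(\mu_t)-\Phi(\mu_{t+1})\big)=\Phi(\mu_t)\qquad(0\le t<S).
\end{equation}
Let $T$ be the linear map on polynomials of degree at most $S$ with
$T(z^t)=\Phi(\mu_t)$. Then $w_j=T((\gamma-z)^j)$, and Eq.~\eqref{eq:step}
says that $LT((\gamma-z)p)=T(p)$ whenever $\deg p<S$. The choice
$p=(\gamma-z)^j$ gives $Lw_{j+1}=w_j$.
\end{proof}

The operator $\gamma\Pi_S-K_S$ moves the same list forward, and this yields
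the convergence theorem.

\begin{theorem}\label{th:main}
Suppose that, for every $u\in\hil$,
\begin{equation}\label{eq:hyp}
\|u-\Pi_Su\|\to0\quad\text{and}\quad\|K_SL\|\,\|u-\Pi_Su\|\to0
\qquad(S\to\infty).
\end{equation}
Then $K_Sv\to Kv$ for every $v\in\Dom(K)$, and in particular for every
$v\in\Phi(\M)$.
\end{theorem}
\begin{proof}
Put $G_S:=\gamma\Pi_S-K_S=Q_S\tL^{-1}Q_S^*$. By Eq.~\eqref{eq:method},
$Q_S^*\Psi_1=\tL\mathbf{R}_S$, and hence
\begin{equation}\label{eq:forward}
G_S\Psi_1=Q_S\mathbf{R}_S=\Psi_0.
\end{equation}
Together with Lemma~\ref{le:back}, this shows that $I-G_SL$ vanishes on
$\mathcal{V}_S$. Given $v\in\Dom(K)$, let $u:=(\gamma I-K)v$. Then
$Kv=\gamma v-u$ and $K_Sv=\gamma\Pi_Sv-G_SLu$, so
\begin{equation}\label{eq:error}
K_Sv-Kv=\gamma(\Pi_Sv-v)+(I-G_SL)(u-\Pi_Su).
\end{equation}
Since $\|I-G_SL\|\le1+|\gamma|\|L\|+\|K_SL\|$, both terms tend to $0$ by
assumption~\eqref{eq:hyp}.
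\end{proof}

For $K=K_0$ and $L=(\gamma I-K)^{-1}$, Lemma~\ref{le:back} and
Theorem~\ref{th:main} are exactly the two propositions of
\citet[Section~4.2]{hashimoto20}. Eq.~\eqref{eq:error} itself holds for each
$S$ without assumption~\eqref{eq:hyp}. It bounds the error at $v$ in terms
of the distances of $v$ and $(\gamma I-K)v$ from $\mathcal{V}_S$.

\section{Discussion of the Assumptions}\label{sec:assumptions}

\subsection{Domain of the operator}\label{sec:domain}
On the domain $\Phi(\M)$, a two-sided resolvent exists only in a degenerate
case.

\begin{prop}\label{prop:domain}
If $\X$ is infinite, then $\gamma I-K_0$ is not surjective for any
$\gamma\in\mathbb{C}$. Hence $\varLambda(K_0)=\mathbb{C}$.
\end{prop}

The original hypothesis $\gamma\notin\varLambda(K)$ should therefore be read
as referring to the closure of $K_0$, or to another closed extension.
Theorem~\ref{th:main} covers each of these readings as well as the literal
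one. Moreover, (A1) holds for $K_0$ itself whenever $\gamma I-K_0$ is
bounded below. Indeed, its inverse then extends continuously to the closure
of its range, and by zero to the orthogonal complement. This can happen for
unbounded $K_0$.

\begin{example}
Let $\X=\mathbb{R}$, $k(x,y)=e^{-(x-y)^2}$, $h(x)=2x$ and $\xi_t=0$. With
$\hat{\mu}(s):=\int e^{\mathrm{i}sx}\,d\mu(x)$, we have
\[
\|\Phi(\mu)\|^2=\frac{1}{2\sqrt{\pi}}\int|\hat{\mu}(s)|^2e^{-s^2/4}\,ds,
\qquad
\|K_0\Phi(\mu)\|^2=\frac{1}{4\sqrt{\pi}}\int|\hat{\mu}(s)|^2e^{-s^2/16}\,ds.
\]
Taking $\hat{\mu}$ smooth and supported in $[n,n+1]$ with $n\to\infty$ shows
that $K_0$ is unbounded. On the other hand,
$\|K_0v\|\ge\|v\|/\sqrt{2}$, so (A1) holds for $|\gamma|<1/\sqrt{2}$. This
example concerns (A1) only.
\end{example}

\subsection{Growth condition}
The second condition in assumption~\eqref{eq:hyp} appears to allow
$\|K_SL\|$ to grow. In fact it does not, and when the resolvent exists the
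condition is also necessary.

\begin{prop}\label{prop:stable}
Assume {\rm(A1)--(A3)} and that $\Pi_S\to I$ strongly. Consider the
following statements:
\begin{itemize}
\item[\rm(a)] $\|K_SL\|\,\|u-\Pi_Su\|\to0$ for every $u\in\hil$;
\item[\rm(b)] $\sup_S\|K_SL\|<\infty$;
\item[\rm(c)] $K_Sv\to Kv$ for every $v\in\Dom(K)$.
\end{itemize}
Then {\rm(a)} and {\rm(b)} are equivalent and imply {\rm(c)}. If
$\gamma\notin\varLambda(K)$, all three are equivalent.
\end{prop}

\subsection{Ergodicity-type condition}
In the usual setting, (A3) holds along almost every trajectory for which
(A2) does.

\begin{prop}\label{prop:ergodic}
Let $\X=\mathbb{R}^d$ and let $x_0,\xi_0,\xi_1,\ldots$ be independent. Then,
for almost every trajectory and for all $S$, {\rm(A2)} implies {\rm(A3)}.
\end{prop}

\section{Connection to Existing Methods}\label{sec:related}
The method and its convergence theorem are due to \citet{hashimoto20}, and
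theirs is the only earlier proof of this statement known to us.
\citet{hashimoto21} give a further convergence analysis of Krylov subspace
estimates of operator-vector products, and \citet{boulle25} construct other
convergent algorithms for transfer operators in RKHSs. Neither work is used
here.

We keep two ideas from the original proof: the limit in $N$ is passed
through the bounded operator $L$, and $u=(\gamma I-K)v$ is compared with
$\Pi_Su$. The following steps of that proof are no longer needed.
\begin{enumerate}
\item It proves norm convergence of the embedded measures, through double
integrals of the kernel, and applies the ergodicity-type condition to the
vector-valued function $\phi$. Weak convergence in $\hil$ is enough, and it
is immediate from (A2) and (A3).
\item It obtains $Lw_{j+1}=w_j$ by reindexing binomial sums and applying
Pascal's rule. Here this relation is the identity
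$(\gamma-z)^{j+1}=(\gamma-z)(\gamma-z)^j$.
\item It identifies $\tL$ with the compression of the resolvent, rewrites
the error through the function $\gamma z-1$ of both operators, and applies
the convergence argument for the Arnoldi method to the resolvent. This whole
stage is replaced by Eq.~\eqref{eq:forward}, which involves neither $K$ nor
$L$.
\end{enumerate}

The pattern behind Eq.~\eqref{eq:error} is classical. The operator $G_SL$ is
the Galerkin projection onto $\mathcal{V}_S$ for the equation $Lu=v$.
Bounding the error of such a projection by the best approximation error is
the idea of the lemma of \citet{cea64}. Likewise,
Proposition~\ref{prop:stable} is a version of the equivalence between
stability and convergence known as Polski's theorem; see \citet{hagen01}.

The compression of $A^{-1}$ to the image under $A$ of a subspace can be
computed without inverting $A$. This is the principle of the harmonic
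Rayleigh-Ritz procedure \citep{morgan91,paige95}, and the present method is
an instance of it with $A=\gamma I-K$. Our contribution is to observe that
the projection argument applies directly to the data-driven estimator, with
the consequences listed above.

\section{Conclusion and Future Work}\label{sec:conclusion}
We derived the convergence of the shift-invert Arnoldi method from the two
relations $L\Psi_0=\Psi_1$ and $G_S\Psi_1=\Psi_0$. Like the original
theorem, the result is conditional: it assumes that the method is well
defined and that assumption~\eqref{eq:hyp} holds. We have not verified these
conditions for a particular system. By Proposition~\ref{prop:stable},
checking assumption~\eqref{eq:hyp} amounts to proving that $\Pi_S\to I$
strongly and that $\|K_SL\|$ stays bounded. Criteria for this in terms of
$h$, $k$ and the noise would be of interest.

\appendix
\section{Proofs}\label{ap:proofs}
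Below, $\kappa:=\sup_{x\in\X}\|\phi(x)\|$, which is finite because $k$ is
bounded.

\subsection*{Proof of Proposition~\ref{prop:domain}}
By Eq.~\eqref{eq:pf}, $\gamma I-K_0$ maps $\Phi(\M)$ into itself. Suppose
that it is surjective. Then $\Phi(\M)=\hil$, so $\Phi$ is a bounded
bijection onto $\hil$ from the Banach space $\M$ with the total variation
norm. By the bounded inverse theorem, there is $C>0$ with
$|\mu|(\X)\le C\|\Phi(\mu)\|$ for all $\mu\in\M$.

Let $y_1,\ldots,y_n\in\X$ be distinct. The average of
$\|\sum_i\epsilon_i\phi(y_i)\|^2$ over all signs $\epsilon_i=\pm1$ equals
$\sum_i\|\phi(y_i)\|^2\le n\kappa^2$. For a suitable choice of signs, the
measure $\mu=\sum_i\epsilon_i\delta_{y_i}$ therefore satisfies
$n=|\mu|(\X)\le C\kappa\sqrt{n}$. Thus $\X$ has at most $C^2\kappa^2$
points, a contradiction. \qed

\subsection*{Proof of Proposition~\ref{prop:stable}}
Since $\Pi_S\to I$ strongly, (b) implies (a). By Theorem~\ref{th:main}, (a)
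implies (c).

The space $\hil$ contains an $S$-dimensional subspace for every $S$, so
$\Pi_S\ne I$ and $\|I-\Pi_S\|=1$. Under (a), the operators
$\|K_SL\|(I-\Pi_S)$ converge strongly. Their norms are $\|K_SL\|$, so the
uniform boundedness principle gives (b).

Finally, if $\gamma\notin\varLambda(K)$, then $L=(\gamma I-K)^{-1}$ maps
$\hil$ into $\Dom(K)$. Under (c), the operators $K_SL$ therefore converge
strongly, and the same principle gives (b). \qed

\subsection*{Proof of Proposition~\ref{prop:ergodic}}
We use the standard proof of the strong law of large numbers for orthogonal
variables. Fix $S$ and $t$, and put
$e_i:=\phi(x_{t+1+iS'})-K_0\phi(x_{t+iS'})$. The conditional expectation of
$\phi(x_{m+1})$ given $x_0,\xi_0,\ldots,\xi_{m-1}$ is $K_0\phi(x_m)$. Hence
$\mathbb{E}\langle e_i,e_j\rangle=0$ for $i\ne j$. Since
$\|e_i\|\le2\kappa$, the average $\bar{e}_N:=N^{-1}\sum_{i<N}e_i$ satisfies
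$\mathbb{E}\|\bar{e}_N\|^2\le4\kappa^2/N$.

This bound is summable along $N=n^2$, so $\bar{e}_{n^2}\to0$ almost surely.
For $n^2\le N<(n+1)^2$, we have
$\|\bar{e}_N\|\le\|\bar{e}_{n^2}\|+4\kappa/n$. Thus $\bar{e}_N\to0$ almost
surely, simultaneously for the countably many pairs $(S,t)$. The two
averages in (A3) differ by $\langle f,\bar{e}_N\rangle$, and the one on the
right converges under (A2). \qed

\end{document}
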